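# FETI-DP algorithms for three-dimensional Stokes spectral elements on brick meshes, with bounds polylogarithmic in the degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known condition number bounds of FETI-DP and BDDC algorithms for the Stokes equations contain the inverse square of a discrete inf-sup constant. For the usual three-dimensional spectral elements of degree $k$, this factor can grow like $k^2$. It is removed here for two pairs: Taylor–Hood elements $Q_k$–$Q_{k-1}$ on parallelepipeds, under a mild condition on interior vertices, and $Q_k$–$Q_{k-2}$ elements with discontinuous pressures on rectangular bricks. The viscosity is constant, $k\ge3$, and the subdomains are shape regular, uniformly subdivided parallelepipeds of comparable size. With the coarse space of a scalar elliptic problem, the condition number is at most $C\beta^{-2}(1+\log(kH/h))^2$, where $\beta$ is the inf-sup constant of the continuous problem. For Taylor–Hood elements it suffices to rescale the pressure block of the preconditioner of Tu and Li. For discontinuous pressures a new term is added. Some change is necessary in that case: on cubic meshes with an interior cross point, the standard Dirichlet preconditioners, with either harmonic or Stokes extensions, have condition number at least $ck^2$. The proofs rest on an explicit nodal matrix which is spectrally equivalent to the pressure Schur complement, uniformly in $h$ and $k$.

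**Keywords** domain decomposition, incompressible Stokes, FETI-DP, BDDC, spectral elements, inf-sup constant

**AMS** 65F10, 65N30, 65N35, 65N55

## 1 Introduction

Spectral elements on hexahedra are a standard discretization of incompressible flow. Velocities of degree $k$ are usually paired either with discontinuous pressures of degree $k-2$ or with continuous pressures of degree $k-1$. In general these pairs are not stable uniformly in the degree. For the first pair the discrete inf-sup constant decays like $1/k$ in three dimensions [4, 19], which limits the mass matrix as a preconditioner for the pressure [13].

The same constant enters the theory of domain decomposition. For scalar elliptic problems, substructuring algorithms for spectral elements have condition numbers polylogarithmic in $k$ [14, 20]. For incompressible problems, the bounds of Pavarino and Widlund [15], Li [9], Li and Widlund [11], and Pavarino, Widlund, and Zampini [16] also depend on discrete inf-sup constants. Sogn and Takacs [18] need only the constants of the subdomains, but for spectral elements these degenerate too. The difficulty can be avoided by using other, uniformly stable, elements [1, 2, 5]. To our knowledge, it has not been determined whether the algorithms really deteriorate polynomially for the two standard pairs, or whether this can be prevented.

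Li and Tu [10, 21] introduced a FETI-DP algorithm which allows continuous pressures and leads to a positive semi-definite system. In [22] they showed that, in three dimensions, it needs only the coarse space and the harmonic extensions of a scalar problem. A version for isogeometric elasticity is given in [23]. The analysis in [22] uses the inf-sup condition for one purpose, which is to correct the divergence of a harmonically extended jump. The cost of this correction is estimated by the worst case over all pressures.

In this paper we determine that cost up to constants. We show that the pressure Schur complement is equivalent to an explicit matrix $Z$ which couples only unknowns located at the same node. It differs essentially from a mass matrix only on element edges and vertices. With $Z$ we obtain the condition number bound $C\beta^{-2}(1+\log(kH/h))^2$, in which no discrete inf-sup constant appears. The finite element spaces and the reduced system are left unchanged.

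The two kinds of pressure behave differently. For continuous pressures, the block diagonal preconditioner of [22] attains the bound once its pressure block is taken from $Z$. For discontinuous pressures, an additional term is used. Without it the condition number is at least $ck^2$ on cubic meshes with an interior cross point. The same lower bound holds for the classical algorithm with Stokes extensions and flux constraints.

We assume constant viscosity and uniformly subdivided parallelepiped subdomains. They must be rectangular in the discontinuous case, and a condition on interior vertices is imposed in the continuous case. Curved elements are not treated.

The discretization is described in Section 2 and the reduced system in Section 3. Section 4 collects results on polynomials, which are used in Section 5 to identify the pressure norm. The preconditioners are defined in Section 6 and analyzed in Section 7. Section 8 contains the lower bounds.

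## 2 Spectral element discretization

Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz polyhedron. We seek $\mathbf u^*\in H_0^1(\Omega)^3$ and $p^*\in L^2(\Omega)$ with

$$a(\mathbf u^*,\mathbf v)+b(\mathbf v,p^*)=(\mathbf f,\mathbf v),\qquad b(\mathbf u^*,q)=0 \tag{1}$$

for all $\mathbf v$ and $q$ in the same spaces. Here $a(\mathbf u,\mathbf v)=\int\nabla\mathbf u:\nabla\mathbf v$ and $b(\mathbf v,q)=-\int q\operatorname{div}\mathbf v$. We write $|\mathbf v|_1^2=a(\mathbf v,\mathbf v)$, and $\|\cdot\|$ for $L^2$ norms. The inf-sup constant of (1) is denoted by $\beta\in(0,1]$. It depends only on $\Omega$.

The domain is partitioned conformingly into $N\ge2$ parallelepipeds $\Omega_i$. Each is the image of the unit cube under an affine map whose singular values are comparable to $H$. The positive constants $c$ and $C$, and those implied by $\simeq$, depend only on this comparability. Every subdomain is divided into $m^3$ congruent parallelepipeds $K=F_K([-1,1]^3)$ by cutting each edge into $m=H/h\ge1$ equal parts. Elements and their faces and edges are closed sets.

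Let $P_j$ denote the polynomials of degree at most $j$ in one variable, $P_j^0$ those vanishing at $\pm1$, and $Q_j=P_j^{\otimes3}$. For $k\ge3$, the velocity space $\mathbf W\subset H^1_0(\Omega)^3$ consists of the continuous fields which are $Q_k$ in the reference coordinates of each element. The pressure space $Q$ is piecewise $Q_n$, in one of two cases.

- **(C)** The pressures are continuous and $n=k-1$. Every element, and every element face not contained in $\partial\Omega$, has a vertex in $\Omega$. This condition always holds if $H/h\ge2$.
- **(D)** The pressures are discontinuous and $n=k-2$. The elements are rectangular bricks.

Let $(\mathbf u,p)\in\mathbf W\times Q$ be the Galerkin solution, and let $A$ and $B$ be the matrices of $a$ and $b$. For $q\in L^2(\Omega)$ put

$$S(q)=\max_{0\ne\mathbf v\in\mathbf W}\frac{b(\mathbf v,q)}{|\mathbf v|_1}.$$

Then $S(q)^2=\langle BA^{-1}B^Tq,q\rangle$ for $q\in Q$.

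We use the following facts from [4]. Let $L_j$ be the Legendre polynomials. The Gauss–Lobatto–Legendre (GLL) rule of degree $j$ has as nodes $\pm1$ and the zeros of $L_j'$. It is exact on $P_{2j-1}$, and its end weights equal $2/(j(j+1))$. For $f\in P_j$,

$$\|f\|^2\le\text{GLL sum of }f^2\le3\|f\|^2,\qquad\|f'\|\le Cj^2\|f\|. \tag{2}$$

The weights of the rule of degree $k$ are denoted by $w_0,\dots,w_k$. The velocity and pressure nodes are the images of the tensor GLL grids of degrees $k$ and $n$. The product of the three reference weights of a node $a$ is denoted by $w_a$ for a velocity node and by $\rho_a$ for a pressure node. Functions are identified with their nodal values. We shall often use that inequalities between nonnegative quadratic forms are preserved by tensor products.

## 3 A non-overlapping decomposition and the reduced system

Let $\Gamma$ be the set of points shared by at least two closed subdomains. The space $\widetilde{\mathbf W}$ consists of the piecewise $Q_k$ fields which are continuous in each subdomain, vanish at all nodes on $\partial\Omega$, and have common values at subdomain vertices and common averages over subdomain edges. These values and averages are the primal, coarse level unknowns. Derivatives of such fields are taken subdomain by subdomain, and $|\cdot|_1$ is a norm on $\widetilde{\mathbf W}$.

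The vector $B_\Delta\mathbf v$ lists the differences of nodal values for every pair of subdomains sharing a node. Thus $\ker B_\Delta=\mathbf W$. We set $\Lambda=B_\Delta\widetilde{\mathbf W}$.

We split $Q=Q_I\oplus Q_\Gamma$. In case (C), $Q_\Gamma$ corresponds to the nodes on $\Gamma$ and $Q_I$ to the others. In case (D) we take $Q_\Gamma=\{0\}$, so that all pressures will be eliminated, as in [8, 21]. Let $\widetilde A$ and $\widetilde B$ be the matrices of $a$ and $b$ on $\widetilde{\mathbf W}$, and let $\widetilde B_I$ and $\widetilde B_\Gamma$ be the two row blocks of $\widetilde B$. With $x=(p_\Gamma,\lambda)\in Q_\Gamma\times\Lambda$, the discrete problem becomes

$$\begin{bmatrix}\widetilde A&\widetilde B_I^T&B_C^T\\ \widetilde B_I&0&0\\ B_C&0&0\end{bmatrix}
\begin{bmatrix}\mathbf u\\ p_I\\ x\end{bmatrix}=\begin{bmatrix}\mathbf f\\0\\0\end{bmatrix},
\qquad B_C=\begin{bmatrix}\widetilde B_\Gamma\\ B_\Delta\end{bmatrix}.$$

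Eliminating $\mathbf u$ and $p_I$ gives the system $Gx=g$ of [22]. To describe $G$, put $\widetilde{\mathbf W}_0=\ker\widetilde B_I$. Then $Gx=B_C\mathbf v$, where $\mathbf v\in\widetilde{\mathbf W}_0$ satisfies $a(\mathbf v,\mathbf w)=\langle x,B_C\mathbf w\rangle$ for all $\mathbf w\in\widetilde{\mathbf W}_0$. Hence $G$ is symmetric positive semi-definite. Its range is $R_G=B_C\widetilde{\mathbf W}_0$, and $g\in R_G$. For $y\in R_G$ define

$$\mathcal E(y)=\min\{|\mathbf v|_1^2:\ \mathbf v\in\widetilde{\mathbf W}_0,\ B_C\mathbf v=y\}.$$

**Lemma 1.** *Let $M^{-1}$ be symmetric, and positive definite on $R_G$. The smallest and largest nonzero eigenvalues of $M^{-1}G$ are the minimum and maximum of $\langle M^{-1}y,y\rangle/\mathcal E(y)$ over $0\ne y\in R_G$.*

*Proof:* We have $G=TT^*$, where $T$ is the restriction of $B_C$ to the Hilbert space $(\widetilde{\mathbf W}_0,a)$. Therefore $\mathcal E(y)=\langle G^+y,y\rangle$, with $G^+$ the pseudoinverse. The operator $GM^{-1}$ on $R_G$ has the same nonzero eigenvalues as $M^{-1}G$. It satisfies $\langle G^+GM^{-1}y,y'\rangle=\langle M^{-1}y,y'\rangle$ for $y,y'\in R_G$, so the stated quotient is its Rayleigh quotient. $\Box$

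The ratio of these two eigenvalues is denoted by $\kappa(M^{-1}G)$. It governs the convergence of the preconditioned conjugate gradient method started from zero.

## 4 Preliminary results

The results of this section concern the reference interval and cube. Let $\mathsf i_j(f)$ be the part of the degree $j$ GLL sum of $f^2$ that comes from the interior nodes.

**Lemma 2.** *For $f\in P_n$,*

$$\mathsf i_k(f)+k^{-1}\|f\|^2\simeq\mathsf i_n(f)+k^{-1}\|f\|^2. \tag{3}$$

*Moreover, $\|f\|^2/(k+1)$ is at most $\mathsf i_k(f)$ if $n=k-2$, and at most $\mathsf i_k(f)+w_0f(-1)^2$ if $n=k-1$.*

*Proof:* Put $\widehat L_j=L_j'/\sqrt{j(j+1)}$, so that $\|\widehat L_j\|=1$ and $\widehat L_j(1)^2=j(j+1)/4$. Write $f=f_0+\alpha_0\widehat L_n+\alpha_1\widehat L_{n+1}$ with $f_0\in P_n^0$. Integration by parts and parity show that the three terms are orthogonal. The rule of degree $k$ is exact for $f^2$, and therefore

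$$\mathsf i_k(f)=\|f\|^2-w_0\big(f(1)^2+f(-1)^2\big)=\|f_0\|^2+\epsilon_n\alpha_0^2+\epsilon_{n+1}\alpha_1^2,\qquad\epsilon_j=1-\frac{j(j+1)}{k(k+1)}.$$

Since $0\le\epsilon_{n+1}\le\epsilon_n\le4/k$, the left side of (3) is equivalent to $\|f_0\|^2+k^{-1}\|f\|^2$.

At the zeros of $L_n'$ we have $L_{n+1}'=(n+1)L_n$. By (2), $\mathsf i_n(\widehat L_{n+1})\le C/k$ and $\mathsf i_n(f_0)\simeq\|f_0\|^2$, while $\mathsf i_n(\widehat L_n)=0$. The triangle inequality shows that the right side of (3) is equivalent to the same expression.

If $n=k-2$, then $\epsilon_{n+1}=2/(k+1)$. If $n=k-1$, the Legendre expansion gives $f(1)^2\le\frac12k^2\|f\|^2$, that is, $w_0f(1)^2\le\frac k{k+1}\|f\|^2$. These two facts give the last assertion. $\Box$

**Lemma 3.** *There is $\chi\in P_k^0$ with $\chi'(1)=1$, $\chi'(-1)=0$, $\|\chi\|\le Ck^{-3}$, and $\|\chi'\|\le Ck^{-1}$.*

*Proof:* Let $j=\lfloor(k-1)/2\rfloor$ and $s=\cos\theta$, and take

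$$\chi(s)=\frac{(s-1)(s+1)^2}4\left(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\right)^4.$$

This polynomial has degree $2j+1\le k$ and the required end values. Also

$$\|\chi\|^2\le C\int_0^\pi\theta^5\min\{1,(j\theta)^{-8}\}\,d\theta\le Cj^{-6}.$$

The bound on $\chi'$ follows from (2). $\Box$

The next lemma is a form of the interpolation theory of polynomial spaces due to Bernardi, Dauge, and Maday [3]; see also [7]. We include a proof, based on the averaging technique of that theory. Put $\omega(x)=1-x^2$.

**Lemma 4.** *There are a basis $\varphi_0=\omega,\varphi_1,\dots,\varphi_{k-2}$ of $P_k^0$, numbers $1=\nu_0\le\nu_1\le\dots\le\nu_{k-2}$, and $\Psi_1,\dots,\Psi_{k-2}\in P_k^0$ with the following properties. For $j\ge1$, $\varphi_j$ has zero mean and $\Psi_j'$ is its $L^2$ projection onto $P_{k-1}$. For all coefficients $\alpha_j$,*

$$\Big\|\sum\alpha_j\varphi_j\Big\|^2\simeq\sum\alpha_j^2,\qquad\Big\|\sum\alpha_j\varphi_j'\Big\|^2\le C\sum\nu_j^2\alpha_j^2,\qquad\Big\|\sum_{j\ge1}\alpha_j\Psi_j\Big\|^2\le C\sum_{j\ge1}\frac{\alpha_j^2}{\nu_j^2}.$$

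*Proof:* Let $\mathcal U=P_{k+1}\cap H_0^2(-1,1)$. Fix an even $\eta\in C_c^\infty(-\frac12,\frac12)$ with integral one. For $0<t\le\frac12$ define

$$R_tU(x)=\omega(x)^2\int\big(\eta(s)-x\eta'(s)\big)f(y)\,ds,\qquad f=U/\omega^2,\quad y=(1-t)x+ts.$$

For a polynomial $f$, the integral equals $\int\eta(s)\big(f(y)+txf'(y)\big)ds$, whose degree does not exceed that of $f$. Thus $R_t\mathcal U\subset\mathcal U$. By concavity, for $|s|\le\frac12$,

$$\omega(y)\ge\tfrac12\big(\omega(x)+t\big). \tag{4}$$

Use $y$ as the variable of integration. The resulting kernel, acting on $U$, vanishes for $|x-y|>2t$. By (4), its $x$-derivatives of order $j\le2$ are bounded by $Ct^{-1-j}$. Hence

$$\|R_tU\|+t^2\|(R_tU)''\|\le C\|U\|,\qquad U\in L^2. \tag{5}$$

Now let $U\in H_0^2$. Hardy's inequality gives $\|f\|+\|\omega f'\|+\|\omega^2f''\|\le C\|U''\|$. Differentiating under the integral in $s$ and using (4), we get $\|(R_tU)''\|\le C\|U''\|$. The weight $\eta-x\eta'$ has integral one and annihilates $y-x$. By Taylor's formula,

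$$|U-R_tU|(x)\le Ct^2\int_{-1/2}^{1/2}\int_0^1\omega(x)^2\,\big|f''\big((1-\theta t)x+\theta ts\big)\big|\,d\theta\,ds.$$

Applying (4) with $\theta t$ in place of $t$, and then Minkowski's inequality, we obtain

$$\|U-R_tU\|+t^2\|(R_tU)''\|\le Ct^2\|U''\|,\qquad U\in H^2_0. \tag{6}$$

For $U\in\mathcal U$, consider the infimum of $\|U-V\|^2+\tau^2\|V''\|^2$, first over $V\in\mathcal U$ and then over $V\in H_0^2$. The two infima are equivalent. For $\tau=t^2\le\frac14$ this follows by using $R_tU$ as a competitor, and applying (5) to $U-V$ and (6) to $V$. For larger $\tau$, use the competitor $0$.

Choose an $L^2$-orthonormal basis $U_j$ of $\mathcal U$ with $(U_i'',U_j'')=\nu_j^4\delta_{ij}$ and nondecreasing $\nu_j$. Poincaré's inequality gives $\nu_1\ge1$. For $U=\sum\alpha_jU_j$, the first infimum equals $\sum\alpha_j^2\tau^2\nu_j^4/(1+\tau^2\nu_j^4)$. Integrate both infima against $\tau^{-2}d\tau$, and use $[L^2,H_0^2]_{1/2}=H_0^1$ with equivalent norms [12]. This gives

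$$\|U'\|^2\simeq\sum\nu_j^2\alpha_j^2.$$

Set $\varphi_j=U_j'/\nu_j$ for $j\ge1$. These functions span the zero mean part of $P_k^0$. The coefficient of $\varphi_0$ is controlled by the mean, so the first two estimates follow.

Finally, let $JU=U-\alpha(L_{k+1}-L_{k-1})$, where $\alpha$ is the coefficient of $L_{k+1}$ in $U$. Then $J$ maps $\mathcal U$ into $P_k^0$, we have $\|JU\|\le3\|U\|$, and $(JU-U)'$ is a multiple of $L_k$. Take $\Psi_j=JU_j/\nu_j$. $\Box$

**Lemma 5.** *If $g\in(P_k^0)^{\otimes3}$ has zero mean, there is a field $\mathbf v$ with components in $(P_k^0)^{\otimes3}$ such that $\operatorname{div}\mathbf v-g$ is orthogonal to $Q_{k-1}$ and $|\mathbf v|_1\le C\|g\|$.*

*Proof:* Expand $g=\sum g_{ijl}\,\varphi_i\otimes\varphi_j\otimes\varphi_l$. Then $g_{000}=0$. Divide the other triples into three classes, according to the first position at which the largest index occurs. Let

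$$v_1=\sum_{\text{first class}}g_{ijl}\,\Psi_i\otimes\varphi_j\otimes\varphi_l,$$

and define $v_2$ and $v_3$ in the same way. The orthogonality follows from Lemma 4. That lemma also gives

$$|v_1|_1^2\le C\sum_{\text{first class}}g_{ijl}^2\Big(1+\frac{\nu_j^2+\nu_l^2}{\nu_i^2}\Big)\le C\|g\|^2,$$

and likewise for the other components. $\Box$

## 5 The pressure norm

Let $q_K$ be the polynomial representing $q$ on $K$. For a subset $X$ of an element, define

$$\mu_X=\frac18\sum_{K\supset X}|K|,\qquad q_X=\frac1{8\mu_X}\sum_{K\supset X}|K|\,q_K\quad\text{on }X.$$

Let $\mathcal X$ be the set of all elements, element faces, and element edges that are not contained in $\partial\Omega$. We define $Z$ on $Q$ by

$$\langle Zq,q\rangle=\sum_{X\in\mathcal X}\mu_X\sum_{\text{pressure nodes }a\in X}\vartheta_{X,a}\,\rho_a\,q_X(a)^2, \tag{7}$$

where

$$\vartheta_{X,a}=\begin{cases}k^{-2},&X\text{ is an element and }a\text{ is a vertex},\\ k^{-1},&X\text{ is an element and }a\text{ is interior to an edge},\\ k^{-1},&X\text{ is a face and }a\text{ is a vertex},\\ 1,&\text{otherwise.}\end{cases}$$

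The matrix $Z$ is positive definite. It is diagonal in case (C), and block diagonal with blocks of order at most eight in case (D).

For the analysis we use the velocity grid. A *line* is the image under some $F_K$ of a segment obtained by fixing two reference coordinates at GLL nodes of degree $k$. Its weight $w_\ell$ is the product of the two corresponding weights. Its *level* is the number of these two coordinates that equal $\pm1$. So lines of level $0$ cross an element, lines of level $1$ cross a face, and lines of level $2$ are edges. Each line is parametrized affinely by $[-1,1]$.

A line is *active* if it is not contained in $\partial\Omega$. This means that the smallest element, face, or edge containing it belongs to $\mathcal X$. For any piecewise $Q_{k-1}$ function, define the averaged and unaveraged seminorms

$$\|q\|_{\rm a}^2=\sum_{\ell\text{ active}}w_\ell\,\mu_\ell\int_{-1}^1q_\ell^2,\qquad\|q\|_{\rm u}^2=\sum_{\ell\text{ active}}w_\ell\sum_{K\supset\ell}\frac{|K|}8\int_{-1}^1(q_K|_\ell)^2.$$

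The integrals equal their GLL sums. We have $\|q\|_{\rm a}\le\|q\|_{\rm u}\le\sqrt3\|q\|$, and the two seminorms agree when $q$ is continuous.

**Lemma 6.** *For $q\in Q$, $\|q\|_{\rm a}^2\simeq\langle Zq,q\rangle$.*

*Proof:* Let $\mathsf i$ be a nonnegative quadratic form on $P_n$, and let $X\in\mathcal X$. For each coordinate direction of $X$, form the tensor product of $\|\cdot\|^2$ in that direction with $\mathsf i$ in the other directions of $X$. Evaluate these products at $q_X$, add them, and multiply by $\mu_Xw_0^{3-\dim X}$. Call the result $T_X(\mathsf i)$. Grouping the lines by the smallest $X$ containing them gives

$$\|q\|_{\rm a}^2=\sum_XT_X(\mathsf i_k).$$

Put $\mathsf i^+=\mathsf i_k+k^{-1}\|\cdot\|^2$. By (2) and (3), $\mathsf i^+$ is equivalent to the GLL sum of degree $n$ with its end weights divided by $k$. In $T_X(\mathsf i^+)$, a pressure node with $e$ of its coordinates in $X$ equal to $\pm1$ therefore receives a factor equivalent to $k^{-\max\{e-1,0\}}=\vartheta_{X,a}$. Hence

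$$\sum_XT_X(\mathsf i^+)\simeq\langle Zq,q\rangle.$$

It remains to bound this sum by $C\|q\|_{\rm a}^2$. In case (D), Lemma 2 gives $\mathsf i^+\le C\mathsf i_k$. In case (C), edges need no argument, since their terms do not involve $\mathsf i$. If $X$ is an element or a face, choose its coordinates so that $(-1,\dots,-1)$ is a vertex in $\Omega$. A line of $X$ is then active whenever none of its fixed coordinates in $X$ equals $1$. As $q$ is continuous, these lines contribute at least $T_X(\mathsf i^-)$ to $\|q\|_{\rm a}^2$, where $\mathsf i^-(f)=\mathsf i_k(f)+w_0f(-1)^2$. Lemma 2 gives $\mathsf i^+\le C\mathsf i^-$, and each line lies in a bounded number of sets $X$. $\Box$

The second part of the next lemma uses a linear relation between the values of the divergence around an edge. It is the analogue of the singular vertex condition of Scott and Vogelius [17].

**Lemma 7.** *Let $q$ be piecewise $Q_{k-1}$. Then $|b(\mathbf v,q)|\le C\|\operatorname{div}\mathbf v\|\,\|q\|_{\rm u}$ for $\mathbf v\in\widetilde{\mathbf W}$. If the elements are bricks and $\mathbf v\in\mathbf W$, the same bound holds with $\|q\|_{\rm a}$.*

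*Proof:* Let $D_K=\operatorname{div}\mathbf v|_K$, which belongs to $Q_k$. Exactness of the quadrature gives

$$-b(\mathbf v,q)=\sum_{\text{velocity nodes }a}w_a\sum_{K\ni a}\frac{|K|}8D_K(a)q_K(a). \tag{8}$$

If the three lines of $K$ through $a$ lie in $\partial\Omega$, then $\mathbf v$ vanishes on them and $D_K(a)=0$. Otherwise $\frac18w_a|K|q_K(a)^2$ is a term of $\|q\|_{\rm u}^2$. The first bound follows from the Cauchy–Schwarz inequality and (2).

For bricks, $D_K(a)=\sum e_\ell$, where the sum runs over the active lines of $K$ through $a$. Here $e_\ell$ is the derivative along $\ell$, at $a$, of the component of $\mathbf v$ along $\ell$. If $\mathbf v$ is continuous, $e_\ell$ does not depend on $K$.

For each $a$, these relations form a solvable linear system for the $e_\ell$. Its matrix has entries $0$ and $1$ and size at most $8\times6$. There are finitely many such matrices, so we may replace $(e_\ell)$ by a solution with $\sum e_\ell^2\le C\sum_KD_K(a)^2$. The inner sum in (8) equals $\sum_\ell\mu_\ell e_\ell q_\ell(a)$, and the second bound follows as the first did. $\Box$

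For the opposite estimate we use velocities directed along the lines. Such test functions are classical in the stability analysis of Taylor–Hood elements of fixed degree; see [24] and its references.

**Lemma 8.** *For $q\in Q$, $\min_{\alpha\in\mathbb R}\|q-\alpha\|_{\rm a}\le C\beta^{-1}S(q)$.*

*Proof:* On each element, let $\bar q$ be the mean of $q$ over the interior velocity nodes, with weights $w_a$. Put $z=q-\bar q$. Writing the integrals as GLL sums, we split

$$\|z\|_{\rm a}^2=\sum_{r=0}^2(I_r+E_r).$$

Here $I_r$ collects the interior nodes, and $E_r$ the end points, of the active lines of level $r$.

*Step 1: $I_0\le CS(q)^2$.* Let $g$ be the piecewise $Q_k$ function which equals $z$ at the interior nodes of each element and vanishes on element boundaries. It has zero mean on every element, and $\|g\|^2\le\int gq=I_0/3$. Apply Lemma 5 to $g\circ F_K$, multiply the resulting field by $DF_K$, and transfer it to $K$. This gives $\mathbf v\in\mathbf W$ with $-b(\mathbf v,q)=I_0/3$ and $|\mathbf v|_1^2\le CI_0$.

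*Step 2: $E_r\le C(S(q)^2+I_r)$.* Let $a$ be an end point of an active line $\ell$. Parametrize $\ell$ by $s$ so that $s=1$ at $a$, and let $\mathbf t=dx/ds$. Define $\mathbf v_{\ell,a}\in\mathbf W$ by the nodal values $\chi(s)\mathbf t$ on $\ell$ and zero elsewhere, with $\chi$ from Lemma 3.

In each $K\supset\ell$, the divergence of this field is $\chi'(s)$ times the two transverse Lagrange basis functions. Since $\int\chi'=0$,

$$-b(\mathbf v_{\ell,a},q)=w_\ell\mu_\ell\int_{-1}^1\chi'z_\ell=w_\ell\mu_\ell\big(w_0z_\ell(a)+\varepsilon_{\ell,a}\big),\qquad|\varepsilon_{\ell,a}|\le\|\chi'\|\,\mathsf i_k(z_\ell)^{1/2}.$$

Let $\mathbf v=\sum z_\ell(a)\mathbf v_{\ell,a}$, summed over both ends of all active lines of level $r$. As $\|\chi'\|^2\le Cw_0$,

$$-b(\mathbf v,q)\ge E_r-C(E_rI_r)^{1/2}.$$

In each element, split $\mathbf v$ into six parts according to direction and end. Applying (2) to each part gives

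$$|\mathbf v|_1^2\le Ck^4\|\chi\|^2\sum w_\ell\mu_\ell z_\ell(a)^2\le CE_r.$$

The last two displays prove the claim.

*Step 3: $I_1\le2E_0$ and $I_2\le E_1$.* A node $a$ interior to a face $F\in\mathcal X$ lies on two lines of level $1$. It is also an end point of a line of level $0$ in each of the two adjacent elements. Since $\mu_Fz_F(a)^2\le\frac18\sum_{K\supset F}|K|z_K(a)^2$, the first bound follows.

A node $a$ interior to an edge $e\in\mathcal X$ is an end point of an active line of level $1$ in each face $F\supset e$. Every element around $e$ has two such faces, so

$$\sum_{F\supset e}\mu_F=2\mu_e,\qquad\sum_{F\supset e}\mu_Fz_F(a)=2\mu_ez_e(a).$$

Convexity gives the second bound. Steps 1–3 together show that $\|z\|_{\rm a}\le CS(q)$.

*Step 4: $S(z)\le C\|z\|_{\rm a}$.* In case (D) this is Lemma 7. In case (C), the jump $J_F$ of $z$ across a face $F\in\mathcal X$ is constant. On an active line, $|z_K-z_\ell|\le\sum_{F\supset\ell}|J_F|$. The lines in one face have total weight $4w_0$, so

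$$\|z\|_{\rm u}^2\le\|z\|_{\rm a}^2+Ch^3w_0\sum_FJ_F^2.$$

The values of $z$ from both sides, at all interior nodes of $F$, occur in $E_0$. The interior one-dimensional weights add up to at least one. Hence the last term is at most $CE_0$, and Lemma 7 applies.

*Step 5.* We now have $S(\bar q)\le S(q)+S(z)\le CS(q)$. The space $\mathbf W$ contains the $Q_2$ velocities. The standard Fortin operator for piecewise constant pressures, which is a quasi-interpolant corrected by face bubbles [6], gives

$$\min_\alpha\|\bar q-\alpha\|\le C\beta^{-1}S(\bar q).$$

Finally, $\|q-\alpha\|_{\rm a}\le\|z\|_{\rm a}+\sqrt3\|\bar q-\alpha\|$. $\Box$

**Theorem 1.** *In cases (C) and (D), with constants independent of $h$ and $k$,*

$$c\beta^2\min_{\alpha\in\mathbb R}\|q-\alpha\|_Z^2\le\langle BA^{-1}B^Tq,q\rangle\le C\min_{\alpha\in\mathbb R}\|q-\alpha\|_Z^2,\qquad q\in Q. \tag{9}$$

*In addition:*

(a) *$\|\widetilde B\mathbf v\|_{Z^{-1}}\le C\|\operatorname{div}\mathbf v\|$ for $\mathbf v\in\mathbf W$, and in case (C) for all $\mathbf v\in\widetilde{\mathbf W}$.*

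(b) *If $\langle g,1\rangle=0$, there is $\mathbf w\in\mathbf W$ with $B\mathbf w=g$ and $|\mathbf w|_1\le C\beta^{-1}\|g\|_{Z^{-1}}$.*

*Proof:* Lemmas 6 and 7 give (a). They also give the upper bound in (9), because $S(q-\alpha)=S(q)$. Lemmas 6 and 8 give the lower bound. In particular, $\ker B^T$ consists of the constants, so the equation in (b) is solvable. Its solution of least energy has $|\mathbf w|_1=\max\langle g,q\rangle/S(q)$, the maximum being over nonconstant $q$. Now apply (9). $\Box$

Thus $Z$ is also a preconditioner for the Uzawa iteration, with a bound independent of $h$ and $k$. The mass matrix need not have this property even in case (C): a corner of $\Omega$ which belongs to a single element has the factor $k^{-2}$ in (7). Theorem 1 also shows that the small weights do not affect the accuracy of the velocity.

**Corollary 1.** *In cases (C) and (D),*

$$|\mathbf u^*-\mathbf u|_1\le C\beta^{-1}\min_{\mathbf v\in\mathbf W}|\mathbf u^*-\mathbf v|_1+\min_{q\in Q}\|p^*-q\|.$$

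*Proof:* Given $\mathbf v\in\mathbf W$, parts (a) and (b) provide $\mathbf w$ with $\mathbf v-\mathbf w\in\ker B$ and $|\mathbf w|_1\le C\beta^{-1}\|\operatorname{div}(\mathbf v-\mathbf u^*)\|$. So the first term bounds the distance from $\mathbf u^*$ to its $a$-orthogonal projection $\mathbf u_0$ onto $\ker B$. For $\mathbf e=\mathbf u-\mathbf u_0$ we have $|\mathbf e|_1^2=b(\mathbf e,p^*-q)\le|\mathbf e|_1\|p^*-q\|$. $\Box$

## 6 The jump operator and the preconditioners

For $g_\lambda=B_\Delta\mathbf v\in\Lambda$, let $\mathcal Hg_\lambda$ be the field which is discrete harmonic in each subdomain and has the values

$$\mathbf v^{(i)}(a)-\frac1{N_a}\sum_j\mathbf v^{(j)}(a) \tag{10}$$

at the nodes of $\partial\Omega_i$. The sum runs over the $N_a$ subdomains sharing $a$. These values depend only on $g_\lambda$. By construction,

$$\mathbf v-\mathcal HB_\Delta\mathbf v\in\mathbf W, \tag{11}$$

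and therefore $\mathcal Hg_\lambda\in\widetilde{\mathbf W}$ and $B_\Delta\mathcal Hg_\lambda=g_\lambda$.

Put $\gamma=1+\log(kH/h)$. The following estimate is of a kind well known for scalar problems [14, 20]. We give a proof which is explicit in both $k$ and $H/h$.

**Lemma 9.** *For $\mathbf v\in\widetilde{\mathbf W}$, $|\mathcal HB_\Delta\mathbf v|_1\le C\gamma|\mathbf v|_1$.*

*Proof:* We treat one component and map each subdomain to the unit cube. The local space is $V^{\otimes3}$, where $V$ consists of the continuous piecewise $P_k$ functions on $m$ equal subintervals of $(0,1)$. Put $\delta=1/(mk^2)$ and $V_0=V\cap H_0^1$.

*One variable.* For $\delta\le t\le1$ there is $e_t\in V$ with

$$e_t(0)=1,\qquad e_t(1)=0,\qquad\|e_t\|^2+t^2\|e_t'\|^2\le Ct.$$

For $t\ge1/m$, take a linear ramp of width $\lceil mt\rceil/m$. For $t<1/m$, take on the first subinterval the end point Lagrange polynomial of the GLL rule of degree $\lceil(mt)^{-1/2}\rceil$, and use (2).

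Expand $f\in V$ in the $L^2$-orthonormal eigenfunctions of the $H^1$ inner product on $V$. Let $f_j$ be the coefficients and $\sigma_j^2$ the eigenvalues, so that $1\le\sigma_j\le C/\delta$. Set $\|f\|_{1/2}^2=\sum\sigma_jf_j^2$. Define $\|\cdot\|_{00}$ on $V_0$ in the same way, from the eigenfunctions in $V_0$.

Let $f^t$ be the part of $f$ with $\sigma_j\le1/t$, and let $f^*=\sup_{0<t\le1}\|f^t\|_\infty$. Apply $\|\phi\|_\infty^2\le C\|\phi\|\|\phi\|_{H^1}$ to each of the at most $C\gamma$ dyadic blocks of the spectrum. This gives

$$(f^*)^2\le C\gamma\|f\|_{1/2}^2. \tag{12}$$

Let $\Theta f\in V_0$ be obtained by setting the two end nodal values of $f$ to zero. By (2), $\Theta$ is uniformly bounded in $L^2$, and $\|f-\Theta f\|^2\le C\delta(f^*)^2$. A computation on each eigenfunction shows that

$$\|\Theta f\|_{00}^2\simeq\int_\delta^1\min_{\phi\in V_0}\big(\|\Theta f-\phi\|^2+t^2\|\phi\|_{H^1}^2\big)\frac{dt}{t^2}.$$

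Choose $\phi=f^t-f^t(0)e_t-f^t(1)e_t(1-\cdot)$. The minimum is then at most $C\big(\|f-f^t\|^2+t^2\|f^t\|_{H^1}^2+t(f^*)^2\big)$, and integration gives

$$\|\Theta f\|_{00}^2\le C\big(\|f\|_{1/2}^2+\gamma(f^*)^2\big). \tag{13}$$

*Edges and faces.* Let $v\in V^{\otimes3}$. Expanding in $x_2$ and using the trace inequality in $x_1$, we get $\int\|v(0,\cdot,x_3)\|_{1/2}^2dx_3\le C\|v\|_{H^1}^2$. By (12), for every edge $E$ of the cube,

$$\|v\|_{L^2(E)}^2\le C\gamma\|v\|_{H^1}^2. \tag{14}$$

By (2), the values of $v$ at the interior nodes of $E$, extended by zero nodal values, give a function of energy at most $C\|v\|_{L^2(E)}^2$.

For the face $x_1=0$, expand $g=(\Theta\otimes\Theta)v(0,\cdot,\cdot)$ in products of the eigenfunctions in $V_0$. With $\sigma_j$ now referring to $V_0$, multiply the term $(i,j)$ by $e_t(x_1)$, where $t=\max\{\delta,1/(\sigma_i+\sigma_j)\}$. The resulting function equals $v$ at the interior nodes of the face and vanishes at all other boundary nodes. Its energy is at most

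$$C\sum(\sigma_i+\sigma_j)g_{ij}^2=C\int\|g(\cdot,x_3)\|_{00}^2\,dx_3+C\int\|g(x_2,\cdot)\|_{00}^2\,dx_2.$$

By (12) and (13), this is at most $C\gamma^2\|v\|_{H^1}^2$. For $v=1$, (13) gives the better bound $C\gamma$.

*Assembly.* The values (10) vanish at subdomain vertices and on $\partial\Omega$. On each open subdomain face or edge, they are a bounded combination of differences $v^{(i)}-v^{(j)}$. Each such pair has the same average over a common edge. If $\bar v_i$ is the mean over $\Omega_i$, then (14) and Poincaré's inequality give

$$|\bar v_i-\bar v_j|^2\le C\gamma\big(|v^{(i)}|_1^2+|v^{(j)}|_1^2\big).$$

Write the difference as $(v^{(i)}-\bar v_i)-(v^{(j)}-\bar v_j)+(\bar v_i-\bar v_j)$, and extend the three terms from the face or edge as above. The total energy is at most $C\gamma^2|v|_1^2$. The discrete harmonic extension has no larger energy. $\Box$

We define the preconditioners by their quadratic forms at $y=(g_\Gamma,g_\lambda)\in Q_\Gamma\times\Lambda$. Let $Z_\Gamma$ be the diagonal block of $Z$ belonging to $Q_\Gamma$. The *Dirichlet preconditioner* is

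$$\langle M_D^{-1}y,y\rangle=|\mathcal Hg_\lambda|_1^2+\|g_\Gamma\|_{Z_\Gamma^{-1}}^2. \tag{15}$$

This is the preconditioner of [22], with $Z_\Gamma$ in place of a multiple of $h^3I$. The *corrected Dirichlet preconditioner* is

$$\langle M_R^{-1}y,y\rangle=|\mathcal Hg_\lambda|_1^2+\|Ry\|_{Z^{-1}}^2,\qquad Ry=\begin{bmatrix}0\\ g_\Gamma\end{bmatrix}-\widetilde B\mathcal Hg_\lambda. \tag{16}$$

The vector $Ry$ is the divergence that remains to be supplied after the jump has been extended. In case (D) there is no $g_\Gamma$, and

$$M_D^{-1}=\mathcal H^T\widetilde A\mathcal H,\qquad M_R^{-1}=\mathcal H^T\big(\widetilde A+\widetilde B^TZ^{-1}\widetilde B\big)\mathcal H.$$

Both preconditioners are positive definite. An application of $M_R^{-1}$ needs two rounds of subdomain Laplace solves, one for $\mathcal H$ and one for $\mathcal H^T$, and the inverses of the small blocks of $Z$. It needs no Stokes solves.

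## 7 Condition number bounds

By Lemma 1, we must compare the quadratic forms (15) and (16) with $\mathcal E$. We begin with the upper estimate.

**Lemma 10.** *For $y\in R_G$, we have $\langle Ry,1\rangle=0$ and $\langle M_R^{-1}y,y\rangle\le C\gamma^2\mathcal E(y)$.*

*Proof:* Let $\mathbf v\in\widetilde{\mathbf W}_0$ attain $\mathcal E(y)$. Then $\widetilde B\mathbf v=(0,g_\Gamma)$, so (11) gives

$$Ry=B(\mathbf v-\mathcal HB_\Delta\mathbf v).$$

The field in parentheses belongs to $\mathbf W$. This proves the first assertion, and it allows us to use Theorem 1(a) in both cases (C) and (D). Together with Lemma 9, we obtain

$$|\mathcal Hg_\lambda|_1+\|Ry\|_{Z^{-1}}\le C\gamma|\mathbf v|_1.\qquad\Box$$

The lower estimate uses the construction of [22], in which a continuous correction is added to the extended jump.

**Lemma 11.** *For $y\in R_G$, $\mathcal E(y)\le C\beta^{-2}\langle M_R^{-1}y,y\rangle$.*

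*Proof:* By Lemma 10 and Theorem 1(b), there is $\mathbf w\in\mathbf W$ with $B\mathbf w=Ry$ and $|\mathbf w|_1\le C\beta^{-1}\|Ry\|_{Z^{-1}}$. The field $\mathbf v=\mathcal Hg_\lambda+\mathbf w$ satisfies $\widetilde B\mathbf v=(0,g_\Gamma)$ and $B_\Delta\mathbf v=g_\lambda$. It is therefore admissible in the definition of $\mathcal E(y)$, and its energy obeys the stated bound. $\Box$

**Theorem 2.** *Under the assumptions of Section 2, let $M=M_R$ in case (D), and let $M=M_D$ or $M=M_R$ in case (C). Then the nonzero eigenvalues of $M^{-1}G$ lie in $[c\beta^2,C\gamma^2]$. In particular,*

$$\kappa(M^{-1}G)\le\frac C{\beta^2}\Big(1+\log\frac{kH}h\Big)^2,$$

*where $C$ is independent of $k$, $h$, $H$, and the number of subdomains.*

*Proof:* For $M_R$, combine Lemmas 1, 10, and 11. In case (C), $Z$ is diagonal, so $\|(0,g_\Gamma)\|_{Z^{-1}}=\|g_\Gamma\|_{Z_\Gamma^{-1}}$. Theorem 1(a) gives $\|\widetilde B\mathcal Hg_\lambda\|_{Z^{-1}}\le C|\mathcal Hg_\lambda|_1$ in this case. By the triangle inequality, the forms (15) and (16) are equivalent. $\Box$

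**Remark 1.** The subdomain problems with zero primal unknowns are nonsingular, so $G$ can be applied as in [22], by subdomain solves and one positive definite coarse solve. To see this, let $q\in Q_I$ be supported in $\Omega_i$, and let $b(\mathbf v,q)=0$ for all such local velocities. In case (D), or if $H/h\ge2$, Theorem 1 applies on $\Omega_i$, since its proof does not use $N\ge2$. So $q$ is constant there. The constant is zero because $q$ vanishes on $\Gamma$ in case (C), and by testing with a bubble on an interface face in case (D).

In case (C) with $H=h$, $q$ vanishes on the three faces at an interior vertex. Steps 1 and 2 of Lemma 8, with $r=0$, show that $q$ takes a single value on all lines of level $0$, and this value must be zero. Thus $q$ vanishes on a $k\times k\times k$ grid, and $q=0$.

## 8 Lower bounds for the standard preconditioners

We finally show that, for discontinuous pressures, the factor $k^2$ in the earlier bounds is attained by the algorithms themselves.

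To include the classical algorithm, we allow a larger coarse space. Fix an integer $d\ge0$. Besides the constraints of Section 3, we may impose continuity of any moments, of degree at most $d$, of the velocity components over subdomain edges and faces. The definitions of $G$, $\mathcal E$, and $M_D$ remain valid, and so does Lemma 1.

The classical preconditioner [9, 11] is

$$\langle M_S^{-1}g_\lambda,g_\lambda\rangle=|\mathcal Sg_\lambda|_1^2.$$

Here $\mathcal Sg_\lambda$ is the extension of the values (10) which has least energy subject to $\widetilde B\mathcal Sg_\lambda=0$. When $M_S$ is used, the coarse space must make the net flux of (10) vanish on each subdomain. Adding the face averages is enough, since on a face (10) differs from half the jump only by edge terms of zero mean.

**Theorem 3.** *Consider case (D) with equal cubic elements, and suppose that some subdomain vertex lies in $\Omega$. For every $H/h$, and every coarse space as just described,*

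$$\kappa(M_D^{-1}G)\ge ck^2\qquad\text{and}\qquad\kappa(M_S^{-1}G)\ge ck^2,$$

*the latter whenever $M_S$ is defined. Here $c>0$ depends only on $d$.*

*Proof:* Constants may now depend on $d$. Since $\kappa\ge1$, we may assume that $k$ is large. The quotients in Lemma 1 are invariant under scaling, so let the elements have side $2$. Eight elements, in eight different subdomains, meet at the given vertex. On each of them use reflected reference coordinates in which the vertex is $(1,1,1)$. Fix one of these elements and call it $K$.

Subtract from $\chi$ an element of $\omega^2P_d$ so that it becomes orthogonal to $P_d$. The subtracted term has norm at most $C\|\chi\|$, so all properties in Lemma 3 are retained.

Let $\psi_j$ be the Lagrange polynomial of the end point $1$ for the GLL rule of degree $j$. We have $\mathsf i_n(\psi_n)=0$ and $\|\psi_n\|^2\le Ck^{-2}$, so (3) gives $\mathsf i_k(\psi_n)\le Ck^{-3}$. The rule of degree $k$ then yields

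$$\int\psi_k\psi_n=w_0,\qquad\int\chi'\psi_n\ge w_0-Ck^{-5/2}\ge k^{-2}. \tag{17}$$

Let $q=\pm\psi_n\otimes\psi_n\otimes\psi_n$ on the eight elements, with signs alternating across faces, and let $q=0$ elsewhere. Its face and edge averages $q_X$ vanish, so $\|q\|_Z^2\le Ck^{-8}$. By (9),

$$|b(\mathbf w,q)|\le Ck^{-4}|\mathbf w|_1,\qquad\mathbf w\in\mathbf W. \tag{18}$$

Define two fields on $K$, extended by zero:

$$\mathbf v_1=(\chi\otimes\chi'\otimes\chi',\,0,\,0),\qquad\mathbf v_2=(0,\,\chi'\otimes\chi\otimes\chi',\,0).$$

They vanish on the three faces $x_i=-1$, and all their primal unknowns are zero. Hence they belong to $\widetilde{\mathbf W}$. Both have divergence $\chi'\otimes\chi'\otimes\chi'$. By Lemma 3 and (2), $\|\mathbf v_i\|\le Ck^{-5}$ and $|\mathbf v_i|_1\le Ck^{-3}$.

*A small quotient for $M_D$.* Let $y=B_\Delta\mathbf v_1$. Since $b(\mathbf v_1,1)=0$, Theorem 1(b) shows that $y\in R_G$. Extending (10) by zero nodal values and using (2), we get $|\mathcal Hy|_1\le Ck^{-3}$.

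If $\mathbf v\in\widetilde{\mathbf W}_0$ has jump $y$, then $\mathbf v_1-\mathbf v\in\mathbf W$. By (17),

$$|b(\mathbf v_1-\mathbf v,q)|=|b(\mathbf v_1,q)|\ge k^{-6}.$$

Now (18) gives $|\mathbf v|_1\ge ck^{-2}-Ck^{-3}$. Therefore $\langle M_D^{-1}y,y\rangle\le Ck^{-2}\mathcal E(y)$.

*A large quotient for $M_S$.* Let $y=B_\Delta(\mathbf v_1-\mathbf v_2)$. The field $\mathbf v_1-\mathbf v_2$ is divergence free, so $y\in R_G$ and $\mathcal E(y)\le Ck^{-6}$.

Let $K'$ be the element which meets $K$ only along the edge $x_2=x_3=1$, and let $\Omega_j$ contain $K'$. On $\partial\Omega_j$, the values (10) are those of

$$\mathbf v_0=-\tfrac14(\chi\otimes\psi_k\otimes\psi_k,\,0,\,0)\quad\text{on }K',$$

extended by zero. We have $|\mathbf v_0|_1\le Ck^{-3}$, and (17) gives $|b(\mathbf v_0,q)|\ge ck^{-6}$. Let $\mathbf w=\mathbf v_0-\mathcal Sy$ on $\Omega_j$ and $\mathbf w=0$ elsewhere. Then $\mathbf w\in\mathbf W$ and $b(\mathbf w,q)=b(\mathbf v_0,q)$. By (18), $|\mathcal Sy|_1\ge ck^{-2}-Ck^{-3}$. Therefore $\langle M_S^{-1}y,y\rangle\ge ck^2\mathcal E(y)$.

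*A quotient of order one for both.* Fix a nonzero $\phi\in\omega^2P_{d+1}$ orthogonal to $P_d$. On $K$ and on its neighbor across $x_3=1$, put

$$\mathbf v=\pm(1+x_3)\big(\phi(x_1)\phi'(x_2),\,-\phi'(x_1)\phi(x_2),\,0\big),$$

with opposite signs, and extend by zero. Then $\mathbf v\in\widetilde{\mathbf W}_0$, and its nodal averages on $\Gamma$ vanish. For $y=B_\Delta\mathbf v$, the values (10) are thus those of $\mathbf v$ itself. By minimality, each of $\mathcal E(y)$, $|\mathcal Hy|_1^2$, and $|\mathcal Sy|_1^2$ is at most $|\mathbf v|_1^2\le C$.

Each of these three numbers is the energy of a field whose jump across the common face is a fixed nonconstant function. By the trace and Poincaré inequalities on the two elements, each is at least $c$. Both quotients are therefore of order one at this $y$, and Lemma 1 completes the proof. $\Box$

**Remark 2.** The BDDC algorithm with the same constraints and scaling has the same eigenvalues as $M_S^{-1}G$, apart from $0$ and $1$ [11]. Its largest eigenvalue is therefore also at least $ck^2$. For $M_D$ with the coarse space of Section 3, the exponent $2$ is exact. Indeed, (7) gives $\|q\|_Z^2\ge ck^{-2}\|q\|^2$, so in case (D) we have $M_D^{-1}\le M_R^{-1}\le Ck^2M_D^{-1}$. Theorem 2 then yields $\kappa(M_D^{-1}G)\le C\beta^{-2}k^2\gamma^2$. The constants have not been evaluated, and Theorem 3 does not say at which degree this growth becomes visible in computations.
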